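# Why Tied Memories Give Adam Its Smallest Spikes and an Accelerated Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam trains most smoothly when its two momentum parameters are close. A much longer second-moment memory produces loss spikes, and a much shorter one keeps the loss large. We prove a quantitative form of this picture for the discrete full-batch algorithm in any dimension. On smooth strongly convex losses, with a small constant learning rate $\eta$, a negligible stabilizer and $\beta_2\ge\beta_1^2$, the largest late excursion from the minimizer has exact order $\eta(1-\beta_1)/\sqrt{1-\beta_2}$. On quadratics this holds for every $\eta$, and the excursion is at least of order $\eta/(1-\beta_2)$ once the second memory is much shorter than the first. Hence, on every positive definite quadratic, $\beta_1=\beta_2$ minimizes the worst spike when either parameter is fixed, up to a factor depending only on the condition number $\kappa$. The same analysis shows that tied Adam, with step decay and no stabilizer, converges from every starting point in $O(\kappa^{5/6}\log(1/\delta))$ steps, plus a term that is independent of the accuracy $\delta$ and vanishes on quadratics.

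## 1 Introduction

Adam (Kingma and Ba, 2015) divides an exponential average of gradients by the root of an exponential average of their squares. The defaults $\beta_1=0.9$ and $\beta_2=0.999$ make the second memory a hundred times longer than the first. Evidence against this gap has accumulated. Ma et al. (2022) observed spikes when the second memory is much longer, small oscillations when the two are comparable, and a large or diverging loss when it is much shorter. Orvieto and Gower (2025) found that $\beta_1=\beta_2$ is nearly optimal for language models.

Fernández-Hernández et al. (2026) asked what singles out this diagonal. They showed that a lag term in the continuous-time update cancels there, and they measured smoother updates in training. Their decomposition describes the response to a gradient signal that keeps its sign. Near a minimizer, signs change constantly, and the signal is generated by Adam's own finite steps. This leaves open whether tying the memories provably improves the optimization.

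We answer this question for strongly convex losses. We treat Adam as a heavy ball whose friction is set by $\beta_1$ and whose mass is forgotten at a rate set by $\beta_2$. A coordinate whose mass becomes too small turns unstable and creates energy. Our main estimate bounds the energy created per second-moment memory time, with no lower bound on the mass and no restriction on sign changes.

The paper makes three contributions:

- **A sharp law for spikes.** For $\beta_2\ge\beta_1^2$, upper and lower bounds on the largest late excursion match in $\eta$, $\beta_1$ and $\beta_2$. Both hold for each loss in the class, once $\eta$ is small.
- **Optimality of the diagonal.** A short second memory pumps energy into the iterates. Combined with the first result, this shows that tying is optimal up to constants in every row and column of the $(\beta_1,\beta_2)$ square, on every positive definite quadratic.
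- **Acceleration.** Tied Adam converges globally at a rate governed by $\kappa^{5/6}$. To our knowledge, this is the first global guarantee sublinear in the condition number for Adam without a stabilizer.

## 2 Related Work

The three regimes of Ma et al. (2022) were identified numerically. Cohen et al. (2022) described Adam's edge of stability, and Bai et al. (2025) traced spikes to a second moment that decays until the preconditioned curvature becomes unstable. Tang et al. (2026) map where spikes occur in the $(\beta_1,\beta_2)$ plane and analyze one boundary for scalar superquadratic losses. These works concern when spikes occur. We determine how large they can be.

A second line studies particular orbits and local mechanisms (Bock and Weiß, 2019; Fong and Yang, 2026; Regis and Chewi, 2026). On a scalar quadratic, the period-two orbit has amplitude $\eta(1-\beta_1)/(2(1+\beta_1))$. This does not depend on $\beta_2$, so it cannot single out the diagonal. Dereich et al. (2026) prove uniform a priori bounds on strongly convex problems. Our aim is a two-sided estimate that permits different momentum pairs to be compared.

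On rates, Das et al. (2024) and Zhang et al. (2024) quantify preconditioning on quadratics without momentum. Dereich et al. (2025) prove that Adam attains the heavy-ball rate locally, where a positive stabilizer eventually dominates the denominator. Yu et al. (2026) obtain acceleration after modifying the dynamics. Our exponent is weaker than the heavy-ball exponent $1/2$, but it is global and holds with the normalization active at every scale.

Several tools are borrowed. Energies that add a kinetic term to the loss appear in the analyses of the Adam flow by Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021). The $\ell_\infty$ geometry and the entrywise Hessian norm follow Xie et al. (2025). We also use the classical modified energy of the leapfrog scheme, the position–momentum cross term of heavy-ball theory, and the sum–integral comparison familiar from AdaGrad (Duchi et al., 2011).

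## 3 Memory Mismatch and Spike Size in Adam

This section defines the size of a spike, states the energy inequality, and gives the three regimes. All proofs are in the appendices.

### 3.1 The Spike Radius

Write $a=1-\beta_1$ and $b=1-\beta_2$, with $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. For $g_k=\nabla f(\theta_k)$, Adam iterates coordinate-wise

$$
m_{k+1}=\beta_1m_k+ag_k,\qquad v_{k+1}=\beta_2v_k+bg_k^2,\qquad \theta_{k+1}=\theta_k-\eta\,\frac{m_{k+1}}{\sqrt{v_{k+1}}+\varepsilon},\tag{1}
$$

with $\varepsilon\ge0$ and $0/0=0$. Remark A.5 discusses bias correction.

Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm, and $c,C,C_1,C_2$ are positive universal constants. We assume that $f\in C^2(\mathbb R^d)$ satisfies, for some $\mu>0$ and all $\theta,\theta',u$,

$$
u^{\mathsf T}\nabla^2f(\theta)u\ge\mu\|u\|^2,\qquad \sum_j|\partial_{ij}f(\theta)|\le L_i,\qquad \big|u^{\mathsf T}(\nabla^2f(\theta)-\nabla^2f(\theta'))u\big|\le H\|\theta-\theta'\|\,\|u\|^2.\tag{2}
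$$

Set $L=\sum_iL_i$ and $\kappa=L/\mu\ge1$. We translate so that the minimizer is $0$ and $f(0)=0$. For a positive definite quadratic, $H=0$ and $\kappa$ can be taken at most $d^{3/2}$ times the Euclidean condition number.

The *spike radius* is the largest excursion that remains possible at arbitrarily late times:

$$
\rho(\beta_1,\beta_2)=\sup_{B>0}\ \limsup_{k\to\infty}\ \sup\big\{\|\theta_k\|:\ \|\theta_0\|\le B,\ m_0=0,\ 0\le v_0\le B\big\}.
$$

The corresponding height of the loss lies between $\mu\rho^2/2$ and $L\rho^2/2$.

### 3.2 The Energy of Discrete Adam

The natural unit of length is

$$
\gamma=\eta\,\frac{1-\beta_1}{\sqrt{1-\beta_2}} .
$$

Kingma and Ba (2015) noted that this is the step caused by a single isolated gradient. For $k\ge-1$, put

$$
p_k=\frac{m_{k+1}}a,\qquad w_k=\sqrt{\frac{v_{k+1}}b},\qquad s_k=w_k+\frac{\varepsilon}{\sqrt b},\qquad u_k=-\gamma\,\frac{p_k}{s_k}.
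$$

Then (1) reads

$$
p_k=\beta_1p_{k-1}+g_k,\qquad w_k^2=\beta_2w_{k-1}^2+g_k^2,\qquad \theta_{k+1}=\theta_k+u_k.\tag{3}
$$

This is a heavy ball with coordinate-wise mass $s_k/\gamma$. Its kinetic and total energies are

$$
K_k=\sum_i\frac{s_{k,i}u_{k,i}^2}{2\gamma},\qquad E_k=f(\theta_k)+K_{k-1}.
$$

The next result allows any initial state with $v_0\ge0$ in which $p_{-1,i}=0$ whenever $s_{-1,i}=0$. It can therefore be restarted at any time of a run.

**Proposition 3.1 (Energy inequality).** *Let $\beta_2\ge\beta_1^2$ and $U\ge\gamma$. Suppose that $\|u_k\|\le U$ for $-1\le k<n$ and $\|g_k\|_1\le G$ for $0\le k\le n$. Then*

$$
E_n+\frac a2\sum_{k=0}^{n-1}K_{k-1}\le E_0+CUG+CLU^2(1+bn)+nHU^3 .
$$

The descent lemma would charge $LU^2$ at every step. Proposition 3.1 charges this amount once every $1/b$ steps.

### 3.3 The Three Regimes

**Theorem 3.2.** *Let $f$ satisfy (2), and let $0\le d\varepsilon\le\eta a\mu/40$.*

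*(i) For all $\beta_1,\beta_2$, one has $\rho\ge\gamma/8$.*

*(ii) If $\beta_2\ge\beta_1^2$ and $C_1H\gamma^2\sqrt\kappa\le\eta\mu$, then*

$$
\rho\le X_*:=C_1\Big[\big(\kappa^{3/4}+\kappa^{9/2}a^3b^{3/2}\big)\gamma+\frac{H\gamma^2}{b\mu}\Big].
$$

*Moreover, let $m_0=v_0=0$ and $X_0=\max\{X_*,2\sqrt{f(\theta_0)/\mu}\}$. Then $\|\theta_k\|\le X_*$ for all*

$$
k\ge C\Big(\frac{\sqrt\kappa\,X_0}{\eta}+\frac1b\log\frac{2X_0}{X_*}\Big).
$$

*(iii) If $f$ is quadratic, $\varepsilon=0$ and $b\ge C_2a$, then some run with $m_0=v_0=0$ has $\limsup_k\|\theta_k\|\ge c\eta/b$. In particular, $\rho\ge c\eta/b$.*

The condition on $H$ holds for every $\eta$ on quadratics, and for all small $\eta$ otherwise. The last term of $X_*$ is $O(\eta^2)$. Thus (i) and (ii) give

$$
\rho\asymp\eta\,\frac{1-\beta_1}{\sqrt{1-\beta_2}}\qquad(\beta_2\ge\beta_1^2),
$$

with constants depending only on $\kappa$.

**Corollary 3.3 (The diagonal is optimal).** *Let $f$ be a positive definite quadratic, $\varepsilon=0$ and $\eta>0$. There is $c_\kappa>0$, depending only on $\kappa$, such that for all $\beta_1,\beta_2\in(0,1)$,*

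$$
\rho(\beta_1,\beta_2)\ge c_\kappa\sqrt{\max\Big\{\frac ab,\frac ba\Big\}}\ \rho(\beta_1,\beta_1),\qquad \rho(\beta_1,\beta_2)\ge c_\kappa\,\rho(\beta_2,\beta_2).
$$

**Remark 3.4.** The radius is a worst case over initial states. Part (i) exhibits arbitrarily late spikes, and does not say how often a typical run has them. Because of the constant $c_\kappa$, the corollary does not distinguish the diagonal from nearby choices such as $\beta_2=\beta_1^2$.

**Behavior under tied memories.** The ratio $\gamma/\eta$ is $3.16$ at $(0.9,0.999)$, $0.32$ at $(0.9,0.9)$ and $0.1$ at $(0.99,0.99)$. The proofs show that the largest late normalized update $\|u_k\|/\eta$ also has order $\gamma/\eta$. This agrees with the smoother updates measured by Fernández-Hernández et al. (2026).

On quadratics, the tied radius has order $\eta\sqrt{1-\beta}$ and tends to zero as $\beta\to1$ at a fixed learning rate. Signed momentum keeps taking steps of length $\eta$ whenever its momentum is nonzero.

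## 4 Acceleration under Tied Memories

Small spikes allow a large learning rate. The following schedule uses this, and never resets the moments.

**Theorem 4.1.** *Let $f$ satisfy (2), and let $\varepsilon=0$, $m_0=v_0=0$ and $X_0>0$ with $X_0\ge2\sqrt{f(\theta_0)/\mu}$. For $j\ge0$, set*

$$
X_j=2^{-j}X_0,\qquad a_j=c\min\Big\{\kappa^{-5/6},\sqrt{\frac{\mu}{\kappa HX_j}}\Big\},\qquad \eta_j=a_j\sqrt\kappa\,X_j .
$$

*In stage $j$, run (1) for $2\lceil2\cdot10^4/a_j\rceil$ steps with $\beta_1=\beta_2=1-a_j$ and $\eta=\eta_j$. Then $\|\theta_k\|\le X_j$ throughout stage $j$. Consequently, for $0<\delta\le X_0$, one has $\|\theta_k\|\le\delta$ for all*

$$
k\ge C\Big(\kappa^{5/6}\log\frac{2X_0}{\delta}+\sqrt{\frac{\kappa HX_0}{\mu}}\Big).
$$

On a quadratic, the momentum parameter is constant, the learning rate is halved at regular intervals, and the second term vanishes. In fixed dimension, the bound improves polynomially on the order $\kappa\log(1/\delta)$ required by constant-step gradient descent.

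The schedule does not depend on the scale of the loss. Suppose that $f$ is a sum of functions of disjoint blocks of coordinates. Multiplying these functions by arbitrary positive constants leaves the iterates unchanged. The theorem then applies block by block, so the rate depends on the largest block condition number and not on the relative scales of the blocks.

## 5 Conclusions

For $\beta_2\ge\beta_1^2$, Adam's worst late spike has order $\eta(1-\beta_1)/\sqrt{1-\beta_2}$. Shortening the second memory reduces it until the two memories are comparable. Shortening it much further sustains large excursions even on quadratics. The diagonal is optimal up to constants between these two failures, and on it Adam converges at an accelerated rate without a stabilizer.

## References

- Bai, Z., et al. (2025). Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805.
- Barakat, A., and Bianchi, P. (2021). Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31(1).
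- Belotto da Silva, A., and Gazeau, M. (2020). A general system of differential equations to model first-order adaptive algorithms. *JMLR* 21.
- Bock, S., and Weiß, M. (2019). Non-convergence and limit cycles in the Adam optimizer. *ICANN*.
- Cohen, J., et al. (2022). Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
- Das, R., Agarwal, N., Sanghavi, S., and Dhillon, I. (2024). Towards quantifying the preconditioning effect of Adam. arXiv:2402.07114.
- Dereich, S., Do, T., and Jentzen, A. (2026). Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899.
- Dereich, S., Jentzen, A., and Riekert, A. (2025). Sharp higher order convergence rates for the Adam optimizer. arXiv:2504.19426.
- Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.
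- Fernández-Hernández, A., Pérez-Corral, C., Mestre, J. I., Dolz, M. F., and Quintana-Ortí, E. S. (2026). Why $\beta_1=\beta_2$ is dynamically special in Adam. arXiv:2601.21739.
- Fong, Y., and Yang, H. (2026). Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638.
- Kingma, D., and Ba, J. (2015). Adam: a method for stochastic optimization. *ICLR*.
- Ma, C., Wu, L., and E, W. (2022). A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*. arXiv:2009.06125.
- Orvieto, A., and Gower, R. (2025). In search of Adam's secret sauce. arXiv:2505.21829.
- Regis, E., and Chewi, S. (2026). A rod flow model for Adam at the edge of stability. arXiv:2605.06821.
- Tang, G., Chen, H., and Liu, Z. (2026). Beyond quadratic loss: the stability phase diagram of Adam. arXiv:2609.18314.
- Xie, S., Mohamadi, M. A., and Li, Z. (2025). Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. *ICLR*. arXiv:2410.08198.
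- Yu, Y., Chen, L., and Xu, Z. (2026). Deterministic Adam-inspired methods with accelerated convergence rate. arXiv:2604.08742.
- Zhang, Y., et al. (2024). Why transformers need Adam: a Hessian perspective. arXiv:2402.16788.

## Future Work

We do not know whether the exponent $5/6$ is optimal for Adam without a stabilizer, and we do not claim that the powers of $\kappa$ in Theorem 3.2 are sharp. For $\beta_2<\beta_1^2$ we prove only lower bounds, so the exact location of the transition in part (iii) remains open. Minibatch noise and nonconvex losses are not covered.

## A Technical Details for the Upper Bounds

Write $\beta=\beta_1$ and $q=\sqrt{\beta_2}$. In this appendix $q\ge\beta$, and hence $b\le2a$. Let $\Delta_k=g_{k+1}-g_k$. When a coordinate is fixed, we omit its index except in $L_i$.

Assumption (2) gives $0\preceq\nabla^2f\preceq\operatorname{diag}(L_i)$. The standard consequences of convexity and smoothness are

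$$
\tfrac\mu2\|\theta_k\|^2\le f(\theta_k)\le\langle g_k,\theta_k\rangle,\qquad \|g_k\|_1\ge\mu\|\theta_k\|,\qquad \sum_i\frac{g_{k,i}^2}{L_i}\le2f(\theta_k),\tag{4}
$$

$$
|\Delta_{k,i}|\le L_i\|u_k\|,\qquad \sum_i\frac{\Delta_{k,i}^2}{L_i}\le\langle\Delta_k,u_k\rangle.\tag{5}
$$

The trapezoid rule gives

$$
f(\theta_{k+1})-f(\theta_k)\le\tfrac12\langle g_k+g_{k+1},u_k\rangle+H\|u_k\|^3.\tag{6}
$$

### A.1 Step Lengths and the Second Moment

**Lemma A.1.** *Coordinate-wise, $\lambda_k:=\beta s_{k-1}/s_k\in[0,1]$ and $u_k^2\le u_{k-1}^2+\gamma^2$. If $n\ge1$ and $\|\theta_k\|\le X$ for $0\le k\le n$, then*

$$
\|u_{n-1}\|^3\le\min\{\|u_{-1}\|,\,2X/n\}^3+3\gamma^2X .
$$

*Proof.* Fix a coordinate. By (3),

$$
u_k=\lambda_ku_{k-1}-\gamma g_k/s_k,\qquad \beta^2s_{k-1}^2+g_k^2\le\big(qw_{k-1}+\varepsilon/\sqrt b\big)^2+g_k^2\le s_k^2 .
$$

So $\lambda_k^2+(g_k/s_k)^2\le1$, and Cauchy–Schwarz gives $u_k^2\le u_{k-1}^2+\gamma^2$. The first identity also gives $|u_k|\le\gamma$ whenever $u_ku_{k-1}\le0$. By convexity of $t\mapsto t^{3/2}$,

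$$
|u_k|^3-|u_{k-1}|^3\le\tfrac32\gamma^2|u_k|.\tag{7}
$$

Assume $u_{n-1}\ne0$, and let $l\ge0$ be minimal such that $u_l,\dots,u_{n-1}$ have the same strict sign. Then $\sum_{k=l}^{n-1}|u_k|\le2X$.

If $l\ge1$, then $|u_l|^3\le\gamma^2|u_l|$, and summing (7) over $k>l$ gives $|u_{n-1}|^3\le3\gamma^2X$. If $l=0$, some step has length at most $2X/n$. Sum (7) either from $k=0$ or from just after that step. ∎

**Lemma A.2.** *Fix a coordinate and $\Gamma>0$, and let $\psi_k=\dfrac{g_k^2}{w_k}\min\Big\{1,\dfrac{\Gamma^2}{w_k^2}\Big\}$, with $\psi_k=0$ if $g_k=0$. Then $\sum_{k=0}^{n-1}\psi_k\le8\Gamma(1+2bn)$.*

*Proof.* We have $\psi_k=g_k^2h(w_k^2)$, where $h(t)=\min\{t^{-1/2},\Gamma^2t^{-3/2}\}$ is decreasing and $\int_0^\infty h=4\Gamma$. Split the indices into at most $1+2bn$ blocks of length at most $\lceil1/(2b)\rceil$.

Within a block, let $S_k$ be the sum of $g_j^2$ from the start of the block to $k$. All discount factors inside the block are at least $1/2$, so $w_k^2\ge S_k/2$. The block therefore contributes at most

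$$
\sum_kg_k^2h(S_k/2)\le\int_0^\infty h(t/2)\,dt=8\Gamma.\qquad∎
$$

### A.2 The Energy Inequality

**Lemma A.3.** *Under the hypotheses of Proposition 3.1, for every $\alpha\in(0,1]$,*

$$
\sum_{k=0}^{n-2}\langle\Delta_k,u_k\rangle\le\alpha\sum_{k=0}^{n-2}K_k+C\alpha^{-2}LU^2(1+bn).
$$

*Proof.* By (5),

$$
\langle\Delta_k,u_k\rangle\le\sum_i\Big(2\Delta_{k,i}u_{k,i}-\frac{\Delta_{k,i}^2}{L_i}\Big)\le\sum_i\min\big\{L_iu_{k,i}^2,\ 2|\Delta_{k,i}u_{k,i}|\big\}.
$$

Fix a coordinate and take $\Gamma=5L_iU/\alpha$. If $s_k\ge2\gamma L_i/\alpha$, then $L_iu_k^2\le\alpha s_ku_k^2/(2\gamma)$. If $s_k=0$, the term vanishes.

In the remaining case, $|g_k|\le w_k\le s_k<2L_iU/\alpha$ and $|g_{k+1}|\le3L_iU/\alpha$. Hence $w_k,w_{k+1}\le\Gamma$, so $\psi_j=g_j^2/w_j$ for $j=k,k+1$.

- If $|g_{k+1}|>s_k$, then $w_{k+1}\le2|g_{k+1}|$, and $2|\Delta_ku_k|\le4U|g_{k+1}|\le8U\psi_{k+1}$.
- If $|g_{k+1}|\le s_k$, then $w_{k+1}\le2s_k$, and
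$$
2|\Delta_ku_k|\le\alpha\frac{s_ku_k^2}{2\gamma}+\frac{2\gamma\Delta_k^2}{\alpha s_k}\le\alpha\frac{s_ku_k^2}{2\gamma}+\frac{8\gamma}\alpha(\psi_k+\psi_{k+1}).
$$

Sum over $k$ using Lemma A.2, and then over coordinates. ∎

*Proof of Proposition 3.1.* By (3), coordinate-wise,

$$
-\gamma g_k=s_ku_k-\beta s_{k-1}u_{k-1}.\tag{8}
$$

*Step 1: the case $\beta\le3/4$.* Multiply (8) by $u_k$, and use $2u_ku_{k-1}\le u_k^2+u_{k-1}^2$ and $\beta s_{k-1}\le s_k$. This gives $-\langle g_k,u_k\rangle\ge K_k-\beta K_{k-1}$. By convexity, $f(\theta_{k+1})-f(\theta_k)\le\langle g_k+\Delta_k,u_k\rangle$, so

$$
E_{k+1}\le E_k-aK_{k-1}+\langle\Delta_k,u_k\rangle.
$$

Sum over $k$. Apply Lemma A.3 with $\alpha=1/8\le a/2$, and bound $\langle\Delta_{n-1},u_{n-1}\rangle$ by $2UG$. This proves the claim. From now on, $\beta>3/4$.

*Step 2: a modified energy.* Let $\tilde E_k=E_k-\frac12\langle g_k,u_{k-1}\rangle$, so that $|\tilde E_k-E_k|\le UG/2$. Multiplying (8) by $u_k+u_{k-1}$ and using (6) gives

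$$
\tilde E_{k+1}\le\tilde E_k-aK_{k-1}+\frac12\sum_iJ_{k,i}+HU^3,\qquad J_k:=-\frac{s_k-\beta s_{k-1}}{\gamma}\,u_ku_{k-1}.\tag{9}
$$

Fix a coordinate. The term $J_k$ can be positive only at a *reversal*, meaning $p_kp_{k-1}<0$. At a reversal, $|g_k|=|p_k|+\beta|p_{k-1}|$. Therefore

$$
J_k\le(1-\lambda_k)|g_k||u_{k-1}|,\qquad \lambda_k|u_{k-1}|\le\gamma|g_k|/s_k.\tag{10}
$$

Reversals with $k\le2$ contribute at most $3UG$ over all coordinates. For $k\ge3$, put $D_k=|\Delta_{k-1}|+|\Delta_{k-2}|+|\Delta_{k-3}|$.

*Step 3: reversals with $|g_k|>20D_k$.* We show that $J_k+J_{k-2}\le0$. By symmetry, let $g:=g_k>0$. Then $p_{k-1}<0<p_k$ and $|p_kp_{k-1}|\le g^2/(4\beta)$.

The three preceding gradients lie in $[0.95g,1.05g]$. Running (3) backward gives

$$
p_{k-2}\le-\frac{0.95g}\beta,\qquad p_{k-3}\le-\frac{0.95g(1+\beta)}{\beta^2}.
$$

Write $J_j=-\gamma d_jp_jp_{j-1}$, where $d_j=N_j/(s_js_{j-1})$ and

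$$
N_j=s_j-\beta s_{j-1}=\frac{a\varepsilon}{\sqrt b}+(q-\beta)w_{j-1}+\frac{g_j^2}{w_j+qw_{j-1}} .
$$

Each of these three terms at $j=k-2$ is at least half its value at $j=k$. The first is constant. For the second, $w_{k-3}\ge0.95g$ gives $w_{k-1}^2\le w_{k-3}^2+2(1.05g)^2\le4w_{k-3}^2$. For the third, use $w_{j-2}\le w_j/\beta^2$ and $0.9\beta^2\ge1/2$.

Since also $s_{j-2}\le s_j/\beta^2$, we get $d_{k-2}\ge\beta^4d_k/2$. Hence

$$
-J_{k-2}\ge0.45\,\beta(1+\beta)\,\gamma d_kg^2\ge\frac{\gamma d_kg^2}{4\beta}\ge J_k .
$$

The map $k\mapsto k-2$ is injective, so all such reversals are cancelled by distinct nonpositive terms in the sum of (9).

*Step 4: reversals with $|g_k|\le20D_k$.* Take $\Gamma=60L_iU\ge|g_k|$ and $z=g_k^2/w_k^2$. Then $g_k^4/w_k^3\le\psi_k$. If $z\ge1/2$, (10) gives $J_k\le U|g_k|\le3U\psi_k$.

Suppose $z<1/2$. From $w_{k-1}^2\ge w_k^2-g_k^2$ we get $\lambda_k\ge\beta(1-z)\ge3/8$, and so $1-\lambda_k\le a+z$. By (10),

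$$
J_k\le3(a+z)\gamma g_k^2/s_k .
$$

Here $z\gamma g_k^2/s_k\le\gamma\psi_k$. If $s_k<\gamma L_i$, then $w_k\le\Gamma$ and $a\gamma g_k^2/s_k\le\gamma\psi_k$. Otherwise $a\gamma g_k^2/s_k\le400aD_k^2/L_i$.

*Step 5: summation.* Steps 2–4, Lemma A.2 and (5) give, for a universal $C'\ge1$,

$$
\frac12\sum_{k,i}J_{k,i}\le CUG+CLU^2(1+bn)+C'a\sum_{k=0}^{n-2}\langle\Delta_k,u_k\rangle .
$$

Apply Lemma A.3 with $\alpha=1/(2C')$ and sum (9). ∎

### A.3 Contraction

Let $W_k=\sum_iv_{k,i}/L_i$. We say that the state at time $k$ has *level $X$* if

$$
E_k\le\mu X^2/4,\qquad W_k\le\mu X^2,\qquad \|u_{k-1}\|^3\le8\gamma^2X .
$$

A state of level $X$ also has every larger level.

**Proposition A.4.** *Let $C_1$ be large enough. Assume $\beta_2\ge\beta_1^2$, $C_1H\gamma^2\sqrt\kappa\le\eta\mu$, $X\ge X_*$ and $d\varepsilon\le\mu X$. Put $n=\lceil10^4(1/b+\sqrt\kappa X/\eta)\rceil$. If the state at time $0$ has level $X$, then $\|\theta_k\|\le X$ for $0\le k\le2n$, and the state at time $2n$ has level $X/2$.*

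*Proof. Step 1: the error terms.* Put $U=3(\gamma^2X)^{1/3}\ge\gamma$ and $G=\mu\sqrt\kappa X+LU$. Consider the error terms of Proposition 3.1 over at most $2n$ steps. Since $b\gamma/\eta=a\sqrt b$, their sum divided by $\mu X^2$ is at most a universal constant times

$$
\kappa^{1/2}\Big(\frac\gamma X\Big)^{2/3}+\kappa\Big(\frac\gamma X\Big)^{4/3}+\kappa^{3/2}a\sqrt b\,\Big(\frac\gamma X\Big)^{1/3}+\frac{H\gamma^2}{b\mu X}+\frac{H\gamma^2\sqrt\kappa}{\eta\mu}.
$$

Each term is at most $C_1^{-1/3}$. Choose $C_1$ so that the total error is at most $\mu X^2/32$.

*Step 2: confinement.* Suppose that $E_j\le\mu X^2/2$ for all $j\le k$, where $k<2n$. By (4), $\|\theta_j\|\le X$ and $\|g_j\|_1\le\mu\sqrt\kappa X$ for these $j$. Lemma A.1 gives $\|u_j\|^3\le11\gamma^2X$ for $j<k$, and then $\|u_k\|\le U$. By (5), $\|g_{k+1}\|_1\le G$.

Proposition 3.1 now gives $E_{k+1}\le9\mu X^2/32$. By induction, these bounds hold up to time $2n$. Applying the proposition on subintervals yields

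$$
a\sum_{k=0}^{2n-1}K_{k-1}\le\mu X^2,\qquad E_k\le E_j+\frac{\mu X^2}{32}\quad(0\le j\le k\le2n).\tag{11}
$$

*Step 3: the mass.* By (4), $W_{k+1}\le\beta_2W_k+2bf(\theta_k)$, so $W_k\le\mu X^2$ throughout. Cauchy–Schwarz gives

$$
\frac{\|s_{k-1}\|_1}\gamma\le\frac{\sqrt{LW_k}+d\varepsilon}{\eta a}\le M:=\frac{2\mu\sqrt\kappa X}{\eta a}.
$$

The choice of $n$ and the bound $b\le2a$ imply

$$
1/a\le2\cdot10^{-4}n,\qquad aM\le2\cdot10^{-4}\mu n,\qquad M\le4\cdot10^{-8}\mu n^2.
$$

*Step 4: a time of low energy.* Let $V_k=\langle p_{k-1},\theta_k\rangle$. Then $|V_k|\le X\sqrt{2MK_{k-1}}$, and

$$
V_{k+1}-\beta V_k=\langle g_k,\theta_k\rangle-2K_k\ge f(\theta_k)-2K_k .
$$

Summing over $0\le k<n$, and using (11) and Cauchy–Schwarz, we obtain

$$
\begin{aligned}
\sum_{k<n}E_k&\le3\sum_{k=-1}^{n-1}K_k+a\sum_{k<n}|V_k|+|V_0|+|V_n|\\
&\le\frac{3\mu X^2}a+X^2\sqrt{2aM\mu n}+2X^2\sqrt{M\mu}\ \le\ 0.021\,n\mu X^2 .
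\end{aligned}
$$

So $E_j\le\mu X^2/32$ for some $j<n$. By (11), $E_k\le\mu X^2/16$ for $n\le k\le2n$.

*Step 5: the other two conditions.* The recursion for $W$ gives $W_{2n}\le\beta_2^n\mu X^2+\mu X^2/8\le\mu X^2/4$. Also,

$$
n^3\ge\frac{10^{12}X^2}{b\eta^2}=\frac{10^{12}a^2X^2}{b^2\gamma^2}\ge\frac{X^2}{\gamma^2}.
$$

Lemma A.1 therefore gives $\|u_{2n-1}\|^3\le(X/n)^3+3\gamma^2X\le8\gamma^2(X/2)$. ∎

*Proof of Theorem 3.2(ii).* The hypothesis on $\varepsilon$ gives $d\varepsilon\le\mu\gamma\le\mu X_*$. A bounded set of initial states with $m_0=0$ has a common level $X_0\ge X_*$. When $v_0=0$, the value of $X_0$ in the statement is such a level.

Let $I\ge0$ be the least integer with $2^IX_*\ge X_0$. Apply Proposition A.4 at the levels $2^IX_*,\dots,2X_*$. Level $X_*$ is reached within $C(I/b+\sqrt\kappa X_0/\eta)$ steps. Repeated application at level $X_*$ gives $\|\theta_k\|\le X_*$ from then on. ∎

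*Proof of Theorem 4.1.* In stage $j$, drop the index, so that $b=a$ and $\gamma=a^{3/2}\sqrt\kappa X$. Then

$$
\frac{\kappa^{3/4}\gamma}X=(a\kappa^{5/6})^{3/2},\qquad \frac{\kappa^{9/2}a^{9/2}\gamma}X=(a\kappa^{5/6})^6,\qquad \frac{H\gamma^2}{a\mu X}=\frac{H\gamma^2\sqrt\kappa}{\eta\mu}=\frac{a^2\kappa HX}\mu .
$$

For small $c$, Proposition A.4 applies, and $2n$ is the stage length. The initial state has level $X_0$. It remains to check that a change of parameters preserves the level $X_{j+1}$ reached at the end of stage $j$.

In the original variables,

$$
K=\frac{\eta}{2a}\sum_i\frac{m_i^2}{\sqrt{v_i}},\qquad u=-\eta\,\frac m{\sqrt v}.
$$

Put $t=a_{j+1}/a_j$. The change leaves $f$ and $W$ unchanged and halves $K$. It multiplies $\|u\|^3$ by $t^3/8$ and $\gamma^2$ by $t^3/4$. All three conditions are preserved. Summing the lengths of the first $\lceil\log_2(X_0/\delta)\rceil$ stages gives the bound. ∎

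**Remark A.5 (Bias correction).** Under the hypotheses of Theorem 3.2(ii) with $\varepsilon>0$, every bounded run of bias-corrected Adam also has $\limsup_k\|\theta_k\|\le X_*$. Its update maps converge, uniformly on compact sets, to the continuous map (1). Its limit states therefore form a compact set that (1) maps onto itself. These states have a common level, so Proposition A.4 places all of them in $\{\|\theta\|\le X_*\}$.

## B Technical Details for the Lower Bounds

### B.1 Arbitrarily Late Spikes

*Proof of Theorem 3.2(i).* If $\varepsilon>0$, take $v_0=0$. If $\varepsilon=0$, choose $v_0$ so that $w_{-1,i}=\gamma\mu/(40d)$. In both cases $s_{-1}>0$ and $\|s_{-1}\|_1\le\gamma\mu/40$. Take $m_0=0$ and $\theta_0\ne0$, and write $G_k=\|g_k\|_1$.

Suppose that $G_j\ge3G_{j-1}$ for $1\le j\le k$. Then $\sum_{j<k}G_j\le G_k/2$. Hence $\|p_k\|_1\ge G_k/2$ and $\|s_k\|_1\le3G_k/2+\gamma\mu/40$, and so

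$$
\|u_k\|\ge\gamma\,\frac{\|p_k\|_1}{\|s_k\|_1}\ge\frac{\gamma G_k}{3G_k+\gamma\mu/20}.
$$

If $G_k\le\gamma\mu/20$, then $\|u_k\|\ge5G_k/\mu$. By (4), $G_{k+1}\ge\mu(\|u_k\|-\|\theta_k\|)\ge4G_k$.

The growth therefore continues until the first $k$ with $G_k>\gamma\mu/20$. At that time $\|u_k\|\ge\gamma/4$, so $\max\{\|\theta_k\|,\|\theta_{k+1}\|\}\ge\gamma/8$.

All denominators are positive, so each iterate is continuous in $\theta_0$ and vanishes when $\theta_0=0$. Thus this time $k$ tends to infinity as $\theta_0\to0$. ∎

### B.2 A Short Second Memory Pumps Energy

*Proof of Theorem 3.2(iii). Step 1: reduction to one dimension.* Let $f(\theta)=\frac12\theta^{\mathsf T}A\theta$, and let $\sigma$ maximize $\sigma^{\mathsf T}A\sigma$ over $\{\pm1\}^d$. Flipping one sign shows that $\sigma_i(A\sigma)_i\ge A_{ii}>0$.

Start from $\theta_0=\eta ax_0\sigma$ with $x_0\neq0$ and $m_0=v_0=0$. Then $\theta_k=\eta ax_k\sigma$, where the scalars satisfy

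$$
p_k=\beta p_{k-1}+x_k,\qquad r_k^2=\beta_2r_{k-1}^2+bx_k^2,\qquad x_{k+1}=x_k-p_k/r_k,\qquad p_{-1}=r_{-1}=0 .
$$

We assume $b\ge48a$ from now on.

*Step 2: a quantity increased by the lag of $r$.* Define

$$
P_k=p_k^2-p_kx_k+r_kx_k^2=p_k^2+p_kx_{k+1}+r_kx_{k+1}^2,\qquad Q_k=P_k-r_k^3/3 .
$$

A direct computation gives

$$
P_{k+1}-P_k=(r_{k+1}-r_k)x_{k+1}^2-(1-\beta^2)p_k^2-ap_kx_{k+1}.
$$

Since $bx_k^2\le r_k^2$, we have $x_k^2\le r_kx_k^2+1/b$. If $P_k\ge1/b$, it follows that $p_k^2+r_kx_k^2\le3P_k$ and $|p_kx_k|\le2P_k$. Using $p_kx_{k+1}\le p_kx_k$, we then get

$$
P_{k+1}-P_k\ge(r_{k+1}-r_k)x_{k+1}^2-8aP_k.\tag{12}
$$

Call a time $k$ *good* if $Q_k\ge1/b$ and $P_k\ge r_k^3/2$. At a good time $P_k\le3Q_k$, so

$$
Q_{k+1}\ge(1-24a)Q_k+\Pi_{k+1},\qquad \Pi_k:=(r_k-r_{k-1})x_k^2-\frac{r_k^3-r_{k-1}^3}3.\tag{13}
$$

Substituting $x_k^2=r_{k-1}^2+(r_k^2-r_{k-1}^2)/b$ gives

$$
\Pi_k=(r_k-r_{k-1})^2\Big(\frac{r_k+r_{k-1}}b-\frac{r_k+2r_{k-1}}3\Big)\ge\frac{(r_k-r_{k-1})^2(r_k+r_{k-1})}{3b}.\tag{14}
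$$

In particular, $Q_{k+1}\ge Q_k/2$ at a good time.

*Step 3: if $k$ is good, then $P_{k+1}\ge r_{k+1}^3/2$.* If $r_{k+1}\le1$, use $P_{k+1}\ge Q_{k+1}\ge1/2$. If $r_{k+1}>1$ and $x_{k+1}^2\ge\frac23r_{k+1}^2$, use $P_{k+1}\ge(r_{k+1}-\frac14)x_{k+1}^2$.

Otherwise $x_{k+1}^2<\frac23r_{k+1}^2$. Then $r_{k+1}<r_k$ and $r_k^2-r_{k+1}^2\ge br_k^2/3$, so $r_k-r_{k+1}\ge br_k/6$. For $Z_k=P_k-r_k^3/2\ge0$, (12) gives

$$
Z_{k+1}\ge Z_k+(r_k-r_{k+1})\frac{r_k^2}2-8aP_k\ge(1-8a)Z_k+\Big(\frac b{12}-4a\Big)r_k^3\ge0 .
$$

*Step 4: a barrier.* We claim that there is a universal $\delta_0\in(0,1/48]$ with the following property. Let $n$ be an integer with

$$
n\ge1/\delta_0,\qquad bn\ge1,\qquad abn^2\le\delta_0,\tag{15}
$$

and let $j$ be good with $n^6\le Q_j\le2n^6$. Then all times in $[j,j+n]$ are good, and $Q_k\ge Q_j$ for some $k\in(j,j+n]$.

Condition (15) gives $an\le\delta_0$ and $a/b\le\delta_0$. By induction, (13) and Step 3 give $Q_k\ge(1-24\delta_0)n^6\ge1/b$ on the window, and all its times are good.

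Suppose that the second assertion fails along a sequence of instances with $\delta_0\to0$. Then $Q_k\le2n^6$ on the window, and (13) gives $\sum_{k=j+1}^{j+n}\Pi_k\le48an^7$.

View $\hat x=x/n^2$, $\hat r=r/n^2$ and $\hat p=p/n^3$ as step functions of $(k-j)/n\in(0,1]$. Since the times are good, $\hat r$, $\hat p$ and $\hat r\hat x^2$ are uniformly bounded. By (14),

$$
\big(r_k^{3/2}-r_{k-1}^{3/2}\big)^2\le7b\,\Pi_k,\qquad (x_k^2-r_{k-1}^2)^2\le\frac{3(r_k+r_{k-1})}b\,\Pi_k .
$$

The first inequality bounds the total variation of $\hat r^{3/2}$ by $C\sqrt{abn^2}$. The second bounds the mean of $(\hat x_k^2-\hat r_{k-1}^2)^2$ by $Ca/b$. Along a subsequence, $\hat r$ thus converges uniformly to a constant $S\ge0$, and $\hat x^2\to S^2$ in $L^2$. The recursions become

$$
n(\hat p_k-\hat p_{k-1})=\hat x_k-an\,\hat p_{k-1},\qquad n(\hat x_{k+1}-\hat x_k)=-\hat p_k/\hat r_k .
$$

If $S>0$, then $\hat x$ and $\hat p$ are bounded and have increments $O(1/n)$. By Arzelà–Ascoli, a subsequence converges to a solution of $p'=x$, $x'=-p/S$ with $x^2\equiv S^2$. Then $x$ is constant, so $p\equiv0$, so $x\equiv0$. This contradicts $S>0$.

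If $S=0$, then $\hat x\to0$ in $L^4$. Along a subsequence, $\hat p$ converges uniformly to a constant $p_*$. Evaluating

$$
Q_k/n^6=\hat p^2-\hat p\hat x/n+\hat r\hat x^2-\hat r^3/3
$$

at times where $\hat x\to0$ gives $p_*^2\ge1$. So $\hat x$ is eventually monotone, with increments of size at least $1/n$. This contradicts $\hat x\to0$ in $L^4$, and the claim follows.

*Step 5: conclusion.* Take $n=\lfloor\sqrt{\delta_0/(ab)}\rfloor$. If $b\ge C_2a$ with $C_2$ large, then (15) holds and $n^2\ge\delta_0/(4ab)$.

We have $P_0=\sqrt b\,|x_0|^3\ge r_0^3$. For large $|x_0|$, time $0$ is therefore good and $Q_0\ge n^6$. Every good time with $Q_j\ge n^6$ is followed by another such time. This follows from Steps 2 and 3 if $Q_j>2n^6$, and from Step 4 otherwise. Hence $P_k\ge n^6$ infinitely often.

Suppose that $\limsup_k|x_k|<n^2/10$. Eventually $|x_k|,r_k\le n^2/10$. At a later time with $P_k\ge n^6$, this forces $|p_k|\ge0.9n^3$.

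For the next $n$ steps, $p$ keeps its sign and has size at least $0.9(1-an)n^3-n^3/10\ge n^3/2$. So $x$ moves by at least $5n^2$ in one direction, which is impossible. We conclude that

$$
\limsup_k\|\theta_k\|\ge\frac{\eta an^2}{10}\ge\frac{\delta_0\,\eta}{40\,b}.\qquad∎
$$

*Proof of Corollary 3.3.* Use Theorem 3.2(i) when $b\le C_2a$ and Theorem 3.2(iii) otherwise. In both cases,

$$
\rho(\beta_1,\beta_2)\ge c\,\eta\,\frac{\max\{a,b\}}{\sqrt b}=c\,\eta\sqrt a\,\sqrt{\max\Big\{\frac ab,\frac ba\Big\}}\ \ge\ c\,\eta\sqrt b .
$$

Theorem 3.2(ii) gives $\rho(\beta,\beta)\le2C_1\kappa^{9/2}\eta\sqrt{1-\beta}$ for every $\beta\in(0,1)$. Apply this with $\beta=\beta_1$ and with $\beta=\beta_2$. ∎
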